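# A finite precision rounding procedure for semidefinite optimization with arbitrary singularity degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rounding procedure of Mohammad-Nezhad and Terlaky produces an approximate maximally complementary solution once the central path parameter is below a threshold. This threshold can be doubly exponentially small in the matrix size $n$. We give a procedure that starts from any central solution and never forms such small numbers. For linearly independent constraints satisfying the interior point condition, it returns an exactly complementary pair that has the ranks of a maximally complementary solution and lies within $\epsilon$ of one. It needs upper bounds on two condition numbers $\kappa$ and $\omega$, which are finite for every such problem. Its bit complexity is polynomial in the input size, $\kappa$, $\log\omega$ and $\log(1/\epsilon)$, and does not involve the singularity degree. On a family of problems whose earlier threshold is at most $2^{-2^{n-2}}$, it runs in polynomial time.

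*Keywords:* Semidefinite optimization, Optimal partition, Maximally complementary solution, Bit complexity

## 1. Introduction

In linear optimization, an interior solution with a small complementarity gap reveals the optimal partition and can be rounded to an exact solution [22]. The same holds for sufficient linear complementarity problems [8]. For semidefinite optimization (SDO), the optimal partition was introduced in [5] and approximated from the central path in [13]. Mohammad-Nezhad and Terlaky [14, Theorem 6] then proved that a central solution with $\mu<\mu^r$ can be rounded to a complementary pair with the ranks of a maximally complementary (MC) solution. Their analysis rests on Sturm's error bound [19], and $\log(1/\mu^r)$ can be exponential in the singularity degree.

Slow convergence has since been studied through the singularity degree [16, 18] and through real algebraic geometry [1, 2]. Iterative refinement reduces the gap quadratically per call to an SDO solver [15]. A recent higher-order method converges superlinearly without strict complementarity, under a regularity condition on its predictor [12]. Fast reduction of the gap does not settle the bit complexity, however, because an iterate with a doubly exponentially small gap has exponentially many digits. The polynomial time results in [4, 6] approximate the optimal value, rather than a solution or its rank. The hybrid method of [11] assumes that a point close to a maximum rank solution is already available.

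Here we remove the threshold. Under the assumptions of [14], our procedure starts from any central solution, finds the dimensions of the optimal partition exactly, and approximates an MC solution to any accuracy $\epsilon$. Given upper bounds on two condition numbers, it takes a number of bit operations polynomial in the input size, $\kappa$, $\log\omega$ and $\log(1/\epsilon)$. Roughly, $\omega$ collects the constants in the eigenvalue estimates and error bounds. The number $\kappa$ measures the angles between subspaces on which the central path decays at different rates. We know of no earlier bound of this kind for arbitrary singularity degree. Since $\kappa$ enters polynomially, this is not a polynomial time algorithm for all SDO problems.

Several ingredients have precedents:

- Scaling the central path by fractional powers of $\mu$ appears in [3], grouping variables by scale in [21], and moving along geodesics in [17].
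- Discarding negligible entries to preserve a degenerate structure is the principle of staircase algorithms [9].
- Our proofs use maximum volume bases [10] and a version of Sz.-Nagy's averaging argument [20].

Section 2 recalls the result of [14] and defines the condition numbers. Section 3 presents the procedure and its analysis. Section 4 gives an exponential separation from [14] and discusses what remains open.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A symmetric or Hermitian matrix $H$ is *$\tau$-balanced* if $\tau^{-1}I\preceq H\preceq\tau I$. For a vector $\alpha$ we put $s^\alpha:=\operatorname{Diag}(s^{\alpha_i})$. The distance between two subspaces is the spectral norm of the difference of their orthogonal projectors.

## 2. Preliminaries

Let $n\ge2$ and consider

$$\text{(P)}\quad\min\{\langle C,X\rangle\mid\langle A^i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

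$$\text{(D)}\quad\max\Big\{b^Ty\ \Big|\ \sum_{i=1}^m y_iA^i+S=C,\ S\succeq0\Big\}.$$

We denote the constraint map by $\mathcal A$. Two assumptions are in force throughout.

**Assumption 1.** *The map $\mathcal A$ has rank $m$.*

**Assumption 2.** *Both problems have feasible solutions with $X,S\succ0$.*

The central solution $(X(\mu),y(\mu),S(\mu))$ is the feasible solution with $X(\mu)S(\mu)=\mu I$. It is continuous and semialgebraic in $\mu>0$, and it converges to an MC solution as $\mu\to0$ [5, 7]. Every feasible $(X,y,S)$ satisfies

$$\langle X,S(\mu)\rangle+\langle X(\mu),S\rangle=\langle X,S\rangle+n\mu.\tag{1}$$

In particular,

$$X(\mu')\preceq2nX(\mu),\qquad S(\mu')\preceq2nS(\mu)\qquad(\mu'\le\mu).\tag{2}$$

### 2.1. Rounding below a threshold

Let $\mathcal B$ and $\mathcal N$ be the ranges of $X^*$ and $S^*$ in an MC solution, and let $\mathcal T:=(\mathcal B+\mathcal N)^\perp$. These subspaces form the optimal partition. Their dimensions are $n_{\mathcal B}$, $n_{\mathcal N}$ and $n_{\mathcal T}$.

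By [14, Lemma 2], there are $c,\hat\mu>0$ and $\gamma\ge2^{1-n}$ such that $X(\mu)$ and $S(\mu)$ are within $c(n\mu)^\gamma$ of optimal solutions for $\mu\le\hat\mu$. Let $\sigma$ be the largest number such that some MC solution has all positive eigenvalues at least $\sigma$. Let $\pi_d$ be the product of the column norms of $\mathcal A\mathcal A^T+I$.

**Theorem 1** (Lemmas 4 and 5 and Theorem 6 in [14]). *There is an explicit $\mu^r\le\hat\mu$ such that, for $\mu<\mu^r$, two least squares problems round the central solution to a complementary positive semidefinite pair of ranks $n_{\mathcal B},n_{\mathcal N}$ with infeasibility $O(\mu+\mu^\gamma)$. If $n_{\mathcal T}>0$, then $\mu<\mu^r$ requires*

$$c(n\mu)^\gamma<\frac{\sigma}{2n^{3/2}\sqrt{mn_{\mathcal T}}\,\|\mathcal A\|^2\pi_d}.\tag{3}$$

### 2.2. Condition numbers of the central path

Put $k:=n(n+1)/2+1$ and $\mathcal E:=\mathbb S^n\times\mathbb S^n\times\mathbb R^2$. We identify $\mathcal E$ isometrically with $\mathbb R^{2k}$ through the matrix entries. The problem is represented by the $k$-dimensional subspace

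$$\mathcal L:=\big\{(X,\ \xi C-\mathcal A^Ty,\ \xi,\ \langle C,X\rangle-b^Ty)\ \big|\ \mathcal AX=\xi b,\ \xi\in\mathbb R,\ y\in\mathbb R^m\big\}.$$

This subspace is *isotropic*: its elements $(X,S,\xi,\zeta)$ satisfy $\langle X,S\rangle=\xi\zeta$. For nonsingular $g$ and $\mu>0$, define

$$R(g,\mu)(X,S,\xi,\zeta):=(gXg^T,\ \mu g^{-T}Sg^{-1},\ \xi,\ \mu\zeta),\qquad R(g):=R(g,1).$$

Then $R(g,\mu)^{-1}\mathcal L$ represents a scaled problem whose primal central solution at parameter $1$ is $g^{-1}X(\mu)g^{-T}$.

Given $0\le\alpha_1\le\dots\le\alpha_n\le1$, assign the *weights*

$$\tfrac12(\alpha_i+\alpha_j),\qquad1-\tfrac12(\alpha_i+\alpha_j),\qquad0,\qquad1$$

to the coordinates $X_{ij}$, $S_{ij}$, $\xi$ and $\zeta$, respectively. If $\Lambda$ is the diagonal operator of weights, then $R(s^{\alpha/2},s)=s^\Lambda$. Let $\mathcal E_\lambda$ be the span of the coordinates of weight at most $\lambda$.

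**Definition 1.** A *power model* on $(0,\mu_0]$ with condition numbers $\kappa,\omega\ge2$ consists of such a vector $\alpha$ and a nonsingular matrix $V$ with the following properties.

1. The matrix $Y(s):=s^{-\alpha/2}V^{-1}X(s\mu_0)V^{-T}s^{-\alpha/2}$ is $\omega$-balanced for $0<s\le1$.
2. For these $s$ we have $Y(s)\succeq\kappa^{-1}Y_d(s)$, where $Y_d$ retains only the entries of $Y$ with $\alpha_i=\alpha_j$.
3. The subspace $\mathcal K:=R(V,\mu_0)^{-1}\mathcal L$ satisfies the Hoffman type bounds

$$\operatorname{dist}(x,\mathcal K\cap\mathcal E_\lambda)\le\omega\operatorname{dist}(x,\mathcal E_\lambda)\qquad(x\in\mathcal K,\ \lambda\in\mathbb R).\tag{4}$$

The condition numbers are invariant under congruence transformations of the data. By property 1, exactly $n_{\mathcal B}$ exponents equal $0$ and exactly $n_{\mathcal N}$ equal $1$.

**Lemma 2.** *For every $\mu_0>0$ there is a power model on $(0,\mu_0]$ with finite $\kappa$ and $\omega$.*

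*Proof.* For $v\ne0$, the semialgebraic function $v^TX(s\mu_0)v$ is asymptotic to a positive multiple of $s^{o(v)}$ as $s\to0$. By (2), $o(v)\in[0,1]$. The sets $\{v\mid o(v)\ge a\}\cup\{0\}$ are nested subspaces. Take as the columns of $V^{-T}$ a basis containing a basis of each of them. Let $\alpha_i$ be the orders of these columns, arranged increasingly.

Then $Y(s)$ is bounded and semialgebraic, so it has a limit $\bar Y\succeq0$. Passing to the limit in (2) gives $s^{\alpha/2}\bar Ys^{\alpha/2}\preceq2n\bar Y$ for $s\le1$. Hence the null space of $\bar Y$ is invariant under $s^{\alpha/2}$.

If this null space were nontrivial, it would contain some $x\neq0$ supported on indices with a common exponent $a$. Then $o(V^{-T}x)>a$, contrary to the choice of basis. Thus $\bar Y\succ0$. Continuity gives properties 1 and 2 with finite constants. Finally, (4) concerns only finitely many pairs of linear subspaces. □

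## 3. A rounding procedure for central solutions

The procedure simulates the central path in scaled coordinates and stores only the logarithms of the scaling factors. Data entries that the scaling would amplify beyond the working precision are replaced by zero. The task is to maintain coordinates in which this replacement is harmless.

Fix a power model, an accuracy $\epsilon\in(0,1)$, and an integer

$$\chi\ge n+\kappa+\log\omega+\log(1/\epsilon).\tag{5}$$

For sufficiently large absolute integer constants $c_0,\dots,c_4$, put

$$K:=\chi^{c_0},\quad K_1:=K^{c_1},\quad K_2:=K_1^{c_2},\quad K_3:=K_2^{c_3},\quad h:=K_3^{c_4},$$

$$p_0:=Kh,\qquad T:=8\cdot3^{n+k}p_0.$$

Exponents written $O(1)$ do not depend on $c_0,\dots,c_4$, except in expressions $\chi^{O(1)}$. Thus each of $K_1,K_2,K_3,h$ dominates every power $O(1)$ of its predecessor that occurs below. We also have $K\ge16k^2$ and $2T\le e^{p_0/4}$.

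### 3.1. Tableaux and frames

A *tableau* is a linear map $w:\mathbb R^k\to\mathcal E$. It is *exact* if it is injective, its range is isotropic, and its range contains $(H_{\rm I},H_{\rm I}^{-1},1,n)$ for some $H_{\rm I}\succ0$. By polarization, every $(X,S,\xi,\zeta)$ in the range then satisfies

$$\langle X,H_{\rm I}^{-1}\rangle+\langle S,H_{\rm I}\rangle=n\xi+\zeta.\tag{6}$$

In particular, $H_{\rm I}$ is unique. The *center* of $w$ is

$$H(w):=\operatorname{Diag}\big(H_{\rm I},\ w^TR(H_{\rm I})^{-1}w\big).$$

If $H(w)$ is $\tau$-balanced, the singular values of $w$ lie between $\tau^{-3/2}$ and $\tau^{3/2}$.

A matrix $G=\operatorname{Diag}(G_{\rm I},G_{\rm II})$ with blocks of orders $n$ and $k$ is called *split*. By its entries we mean those of the two blocks. A nonsingular split matrix is a *frame*. Frames act on tableaux by

$$G\cdot w:=R(G_{\rm I})\,w\,G_{\rm II}^T,$$

and $H(G\cdot w)=GH(w)G^T$ for exact $w$. For split $N$, let $N\star w$ be the derivative of $(I+sN)\cdot w$ at $s=0$.

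Let $P$ be the projector onto the coordinates $S$ and $\zeta$, and put $w[t]:=e^{tP}w$. This operation commutes with the frames and corresponds to the parameter $\mu=e^{-t}$.

For $D=\operatorname{Diag}(d_1,\dots,d_{n+k})$, the map $w\mapsto e^D\cdot w[t]$ multiplies each entry by some $e^\ell$. We call $\ell$ the *level* of that entry at $(D,t)$. In column $l$, the rows $X_{ij},S_{ij},\xi,\zeta$ have the levels

$$d_i+d_j+d_{n+l},\qquad t-d_i-d_j+d_{n+l},\qquad d_{n+l},\qquad t+d_{n+l}.\tag{7}$$

The entry $(i,j)$ of a split matrix has level $d_i-d_j$. Let $\partial$ multiply every entry by its level. Then

$$\partial w=D\star w+tPw,\qquad\partial N=DN-ND,\qquad\partial(N\star w)=(\partial N)\star w+N\star\partial w.\tag{8}$$

We call $D$ *ordered* if the diagonal of each block is nondecreasing.

After scaling at the given central solution, we may assume that the problem is *normalized*. This means that $\mu_0=1$ and $\mathcal L$ is the range of a tableau $z$ with $64$-balanced center.

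**Lemma 3.** *If $w$ is exact with $\tau$-balanced center and $N$ is split with real eigenvalues, then $\|N\|\le(n\tau)^{O(1)}\|N\star w\|$.*

*Proof.* Acting with $H(w)^{-1/2}$ and conjugating $N$, we reduce to $H(w)=I$. Then $w$ is an isometry, and $wu=(I,I,1,n)$ for some $u$ with $\|u\|=n+1$. Put $F:=N_{\rm I}+N_{\rm I}^T$. Modulo the range of $w$, the vector $(N\star w)u$ equals $v:=(F,-F,0,0)$.

By isotropy, the orthogonal involution $(X,S,\xi,\zeta)\mapsto(S,X,-\zeta,-\xi)$ exchanges the range of $w$ with its orthogonal complement. It maps $v$ to $-v$. Hence the distance of $v$ from the range is $\|v\|/\sqrt2=\|F\|$, and $\|F\|\le(n+1)\|N\star w\|$.

Since $\operatorname{tr}(N_{\rm I}^2)\ge0$, we have $\|F\|^2\ge2\|N_{\rm I}\|^2$. This bounds $N_{\rm I}$. The identity $wN_{\rm II}^T=N\star w-\operatorname{Diag}(N_{\rm I},0)\star w$ then bounds $N_{\rm II}$. □

The next lemma supplies reference frames, which are used only in the analysis. For the matrix $\beta$ in it, we call the levels at $(t\beta,t)$ *true levels*, and write $\partial^*$ for the corresponding operator.

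**Lemma 4.** *There are an ordered diagonal matrix $\beta$, with $\beta_{\rm I}=\operatorname{Diag}(\alpha)/2$ and $\|\beta\|_2\le1$, and a positive integer $\rho\le3^{n+k}$ such that $\rho\beta$ is integral and the following holds. For every $t\ge1$ there is a frame $V_t$ with $\|V_t^{\pm1}\|\le e^K$ such that*

$$r_t:=e^{t\beta}\cdot V_t^{-1}\cdot z[t]$$

*has a $K$-balanced center, vanishes at all entries of true level above $K$, and satisfies $\|\partial^*r_t\|\le K$. The first block of $V_t$ is $VB_t$, where $B_t$ commutes with $\operatorname{Diag}(\alpha)$.*

*Proof.* Put $B_t:=Y_d(e^{-t})^{1/2}$ and $\mathcal K':=R(B_t)^{-1}\mathcal K$. The operator $R(B_t)$ commutes with $\Lambda$ and has condition number at most $\omega^2$. So $\mathcal K'$ satisfies (4) with constant $\omega^3$.

Let $U$ be an orthonormal basis matrix of $\mathcal K'$ containing a basis of each $\mathcal K'\cap\mathcal E_\lambda$. Let $\nu_l$ be the least $\lambda$ such that column $l$ lies in $\mathcal E_\lambda$, and arrange that $\nu_1\ge\dots\ge\nu_k$. The matrix $\nu:=\operatorname{Diag}(\nu_l)$ does not depend on $t$. We set $\beta_{\rm II}:=-\nu$.

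The limit $U^\infty:=\lim_{s\to\infty}e^{s\Lambda}Ue^{-s\nu}$ retains in column $l$ only the entries of weight $\nu_l$. By (4), its singular values are at least $\omega^{-3}$. By the Cauchy–Binet formula, it has a maximal minor of modulus at least $e^{-q}$, where $q:=k\log(2\omega^3)$. The rows of this minor have total weight $\operatorname{tr}\nu$, and the corresponding minor of $U$ has the same value.

Choose $k$ rows $J$ giving a minor of $e^{t\Lambda}U$ of largest modulus. Let $\nu'$ be the diagonal matrix of their weights, in decreasing order. Rows of weight above $\lambda$ are supported on the columns with $\nu_l>\lambda$. Therefore $\nu'\preceq\nu$, and the same holds for every nonsingular choice of rows. Comparison with the minor just found gives

$$e^{-q}\le|\det U_J|\le1,\qquad t\operatorname{tr}(\nu-\nu')\le q.$$

Define $V_t$ by its first block $VB_t$ and the equation

$$V_t^{-1}\cdot z=UU_J^{-1}e^{t(\nu-\nu')}.$$

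The right side has singular values in $[1,e^{2q}]$. Since $\|V^{\pm1}\|_2\le8\sqrt\omega$ and $\|B_t^{\pm1}\|_2\le\sqrt\omega$, we obtain $\|V_t^{\pm1}\|\le e^K$.

The rows $J$ of $r_t=e^{t\Lambda}UU_J^{-1}e^{-t\nu'}$ form the identity. By Cramer's rule and the choice of $J$, all entries have modulus at most $1$. The first block of $H(r_t)$ is $B_t^{-1}Y(e^{-t})B_t^{-1}$, which lies between $\kappa^{-1}I$ and $nI$. Thus $H(r_t)$ is $K$-balanced.

A nonzero entry in column $l$ and in a row of weight $\lambda$ allows that row to replace row $l$ of $J$. Hence $\lambda-\nu'_l\le\operatorname{tr}(\nu-\nu')$, and its true level $\ell=t(\lambda-\nu_l)$ is at most $q$. Its modulus is at most $\min\{1,e^{\ell+2q}\}$. It follows that $\|\partial^*r_t\|\le4kq\le K$.

Finally, construct $U^\infty$ from $\mathcal K$ itself. Its range is isotropic and contains $(\bar Y,\bar Y^{-1},1,n)$ for an accumulation point $\bar Y$ of $Y(s)$ as $s\to0$. So $U^\infty$ is exact. The levels (7) at $(\beta,1)$ vanish on its support. By Lemma 3, these linear equations determine $\beta$ uniquely. They have integer data and coefficient rows of norm less than $3$. Cramer's rule and Hadamard's inequality give $\rho$. □

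A *state* is a triple $(W,D,t)$ in which $t\ge1$, $D$ is ordered, and $W$ is a frame with $\|W^{\pm1}\|_2\le2$. We associate with it

$$w:=e^D\cdot W^{-1}\cdot z[t],\qquad a:=e^{t\beta}V_t^{-1}We^{-D},\qquad M:=a^{-1}(t\beta)a-D.$$

Then $r_t=a\cdot w$, and (8) gives

$$\partial w+M\star w=a^{-1}\cdot\partial^*r_t.\tag{9}$$

The state is *good* if $H(w)$ is $K_1$-balanced and $\|\partial w\|\le K_3$. Let $\operatorname{low}(M)$ denote the strictly lower triangular part of $M$.

**Lemma 5.** *Suppose that a state has a $\tau$-balanced center $H(w)$, where $\tau\ge K$. Then*

$$\|a^{\pm1}\|,\qquad\|D-t\beta\|,\qquad\|\partial w+M\star w\|,\qquad\|M-\operatorname{low}(M)\|$$

*are at most $\tau^{O(1)}$, and $\|M\|\le\tau^{O(1)}(1+\|\partial w\|)$.*

*Proof.* The first bound follows from $H(r_t)=aH(w)a^T$. Comparing singular values in each block of $We^{-D}=V_te^{-t\beta}a$ gives the second, and (9) gives the third.

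For the fourth, let $i\le j$ lie in one block, and put $x_l:=t\beta_l-d_j$. Then $M_{ij}=\sum_l(a^{-1})_{il}\,x_l\,a_{lj}$. The definition of $a$ and the inequality $d_i\le d_j$ give

$$|a_{lj}|\le2e^{K+x_l},\qquad|(a^{-1})_{il}|\le2e^{K-x_l}.$$

So each summand has modulus at most $\tau^{O(1)}|x_l|\min\{1,e^{K-|x_l|}\}\le\tau^{O(1)}$. The last claim follows by applying Lemma 3 to $\operatorname{low}(M)$. □

### 3.2. Truncation of the data

A *cutoff* for $(D,t)$ is a number $p\in[p_0/2,p_0]$ such that no entry of a tableau or of a split matrix has its level in $[p-h,p]$. Entries of level above $p$ are *frozen*, and the others are *active*. The operator $\operatorname{fr}$ retains the frozen entries.

Let $\Phi$ be a linear map between these spaces. The entries of $\partial\Phi-\Phi\partial$ are those of $\Phi$ multiplied by differences of levels. Therefore

$$\|\operatorname{fr}(\Phi N)\|\le h^{-1}\|\partial\Phi-\Phi\partial\|\,\|N\|\qquad\text{whenever }\operatorname{fr}(N)=0.\tag{10}$$

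In the next lemma, the bound on the frozen part does not involve $K_3$. This will prevent errors from accumulating.

**Lemma 6.** *Let $(W,D,t)$ be good, let $(D',t'):=(1+1/p_0)(D,t)$, and let $p$ be a cutoff for $(D',t')$. There is a frame $W'$ with $\|W'-W\|\le\exp(K_1^{O(1)}-p)$ such that $w':=e^{D'}\cdot W'^{-1}\cdot z[t']$ satisfies, with levels taken at $(D',t')$,*

$$H(w')\text{ is }K_1^{O(1)}\text{-balanced},\qquad\|\partial w'\|\le K_3^{O(1)},\qquad\|\operatorname{fr}(\partial w')\|\le K_1^{O(1)}.\tag{11}$$

*If $t'\ge T$, then the frozen entries are exactly those of positive true level, and $\operatorname{fr}(w')=0$.*

*Proof.* Put $x_{ij}:=t\beta_i-d_j$. The numbers $x_{ij}a_{ij}$ are the entries of $aM$, so they are bounded by $K_3^{O(1)}$ by Lemma 5. The same lemma gives $x_{ij}\le2p_0$ on active entries and $x_{ij}\ge p-K_1^{O(1)}\ge p_0/4$ on frozen ones. Define

$$a'_{ij}:=\begin{cases}a_{ij}e^{x_{ij}/p_0},&(i,j)\text{ active},\\0,&(i,j)\text{ frozen},\end{cases}\qquad W':=V_te^{-t'\beta}a'e^{D'}.$$

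Then $\|a'-a\|\le K_3^{O(1)}/p_0$, so $\|a'^{\pm1}\|\le K_1^{O(1)}$. The matrix $V_t^{-1}W'$ arises from $V_t^{-1}W=(a_{ij}e^{-x_{ij}})$ by deleting the frozen entries. This proves the bound on $W'-W$.

We have $w'=a'^{-1}\cdot r'$, where $r':=e^{t'\beta}\cdot V_t^{-1}\cdot z[t']$. The tableau $r'$ arises from $r_t$ by multiplying each entry of true level $\ell$ by $e^{\ell/p_0}$. By Lemma 4,

$$\|r'-r_t\|\le2K/p_0,\qquad\|\partial^*r'\|\le4K.$$

Let $H_{\rm I}$ be the first block of $H(r_t)$. The range of $r'$ therefore contains a vector with $X\succeq H_{\rm I}/2$, $S\succeq H_{\rm I}^{-1}/2$ and $n\xi+\zeta\le3n$. By (6), the first block of $H(r')$ is within a factor $6n$ of $H_{\rm I}$. So $H(r')$ is $K^{O(1)}$-balanced, and the first claim of (11) follows.

The matrix $N:=t'\beta a'-a'D'$ has no frozen entries, and $\|N\|\le K_3^{O(1)}$. With $M':=a'^{-1}N$, the computation behind (9) gives

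$$\partial w'=-M'\star w'+a'^{-1}\cdot\partial^*r'.$$

The last term has norm at most $K_1^{O(1)}$. This proves the second claim.

Next, $\partial a'=N+(D'-t'\beta)a'$, and hence $\|\partial(a'^{-1})\|\le K_3^{O(1)}$. Applying (10) to left multiplication by $a'^{-1}$ gives $\|\operatorname{fr}(M')\|\le K_3^{O(1)}/h$. Now apply (10) to the map $F\mapsto F\star w'$ and the active part of $M'$. By (8), its commutator with $\partial$ is $F\mapsto F\star\partial w'$. Together these estimates give

$$\|\operatorname{fr}(M'\star w')\|\le K_3^{O(1)}/h\le1,$$

which proves the third claim.

Suppose that $t'\ge T$. The true levels are multiples of $t'/\rho\ge8p_0$, and they differ from the levels by at most $K_1^{O(1)}$. This identifies the frozen entries. Neither $a'$ nor $r'$ has a nonzero entry of positive true level. So $e^{s\beta}a'^{-1}e^{-s\beta}$ and $e^{s\beta}\cdot r'[s]$ stay bounded as $s\to\infty$. Then $e^{s\beta}\cdot w'[s]$ stays bounded too, which means that $\operatorname{fr}(w')=0$. □

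### 3.3. Auxiliary problems

Let $(W,D,t)$ be a state with $t\le2T$ whose tableau $w$ satisfies the bounds (11). Suppose that we know only $D$, $t$ and a tableau $\hat w$ with

$$\|\hat w-w\|\le K_1^{O(1)}/h,\qquad\|\partial(\hat w-w)\|\le K_1^{O(1)}.\tag{12}$$

Three auxiliary problems recover a good state. First, find $u\in\mathbb R^k$ such that $(X,S,\xi,\zeta):=\hat wu$ satisfies

$$\|u\|\le K_2,\qquad1\le\xi\le3,\qquad\zeta\le3n,\qquad\begin{bmatrix}X&I\\I&S\end{bmatrix}\succeq0,\tag{13}$$

and put $\hat H:=\operatorname{Diag}(X,\ \hat w^TR(X)^{-1}\hat w)$. Second, let $\hat M$ solve the least squares problem

$$\min\big\{\|\partial\hat w+N\star\hat w\|^2\ \big|\ N\text{ split and strictly lower triangular}\big\}.\tag{14}$$

Third, with $A:=(D+\hat M)/K_2$ and $\mathrm i:=\sqrt{-1}$, solve the linear equation

$$Z-\mathrm i\,(AZ-ZA^T)=\hat H\tag{15}$$

for a complex split matrix $Z$, and put $\bar H:=\operatorname{Re}Z$.

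**Lemma 7.** *The solution set of (13) contains a ball of radius $1/K_2$. For each of its points, (14) and (15) have unique solutions, and $X$, $S$ and $\bar H$ are $K_1^{O(1)}$-balanced. Moreover, a state $(W^+,D^+,t)$ is good whenever*

$$W^+e^{-2D^+}(W^+)^T=We^{-D}\tilde He^{-D}W^T\quad\text{with}\quad\|\tilde H-\bar H\|\le e^{-p_0/2}.\tag{16}$$

*Proof.* Let $H_{\rm I}$ be the first block of $H(w)$. The vector $2(H_{\rm I},H_{\rm I}^{-1},1,n)$ equals $wu_0$ with $\|u_0\|\le K_1^{O(1)}$. It satisfies the last three constraints of (13) with slack at least $K_1^{-O(1)}$. By (12), the ball of radius $1/K_2$ about $u_0$ is feasible.

For any feasible $u$, applying (6) to $wu$ gives $\langle X,H_{\rm I}^{-1}\rangle+\langle S,H_{\rm I}\rangle\le7n$. Since $X\succeq S^{-1}$, the matrices $X$ and $S^{-1}$ are within a factor $7n$ of $H_{\rm I}$. Hence $\hat H$ is within a factor $n^{O(1)}$ of $H(w)$. Since $aH(w)a^T=H(r_t)$,

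$$H_a:=a\hat Ha^T\quad\text{is }K^{O(1)}\text{-balanced}.$$

By Lemma 5 and (12), the residual of $\operatorname{low}(M)$ in (14) has norm at most $K_1^{O(1)}+K_3^{O(1)}/h\le K_1^{O(1)}$. By Lemma 3 and (12), $\|N\|\le K_1^{O(1)}\|N\star\hat w\|$ for strictly lower triangular $N$. Thus $\hat M$ is unique, and $\|\hat M-M\|\le K_1^{O(1)}$. Consequently

$$aAa^{-1}=\Gamma+F,\qquad\Gamma:=t\beta/K_2,\qquad\|F\|\le K_1^{O(1)}/K_2.$$

For $Z_a:=aZa^T$, equation (15) becomes

$$Z_a-\mathrm i(\Gamma Z_a-Z_a\Gamma)=H_a+\mathrm i(FZ_a-Z_aF^T).$$

The operator on the left has an inverse of norm at most $1$. For $F=0$ the solution is

$$\int_0^\infty e^{-s}\,e^{\mathrm is\Gamma}H_ae^{-\mathrm is\Gamma}\,ds,$$

an average of unitary conjugates of $H_a$. So $Z_a$ is unique, Hermitian, and within $4\|F\|\|H_a\|$ of this average. Hence $a\bar Ha^T$ is $K^{O(1)}$-balanced, and $\bar H$ is $K_1^{O(1)}$-balanced. The equation also bounds the commutator of $\Gamma$ with $a\bar Ha^T$ by $K^{O(1)}$. Since $t\le e^{p_0/4}$, the same bounds hold for $a\tilde Ha^T$.

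Let $w^+,a^+,M^+$ belong to the new state. By (16), $G:=a^+(a^+)^T$ equals $a\tilde Ha^T$. So $H(w^+)$ is $K^{O(1)}$-balanced, and therefore $K_1$-balanced. Furthermore,

$$M^+-(M^+)^T=K_2\,(a^+)^{-1}(\Gamma G-G\Gamma)(a^+)^{-T}$$

has norm at most $K_2^{O(1)}$. Lemma 5 bounds the upper triangular part of $M^+$, so $\|M^+\|\le K_2^{O(1)}$. By (9), $\|\partial w^+\|\le K_2^{O(1)}\le K_3$. □

### 3.4. Rounding procedure

The procedure uses $\chi$, but it does not use $V$ or $\alpha$. Rounding below means rounding each entry to absolute accuracy $e^{-p_0}$.

---

**Algorithm 1** Finite precision rounding for SDO

**Input** $n$, $\chi$, and a rational tableau $\hat z$ with $\|\hat z-z\|\le e^{-p_0}$.

**Set** $\hat W:=I$, $D:=0$, $t:=1$, $p:=p_0$.

**Repeat**

1. Multiply $D$ and $t$ by $1+1/p_0$. While some level lies in $[p-h,p]$, decrease $p$ by $2h$.
2. Let $\hat w$ consist of the rounded active entries of $e^D\cdot\hat W^{-1}\cdot\hat z[t]$, with zeros at the frozen entries.
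3. Solve (13). If $t\ge T$, leave the loop.
4. Solve (14) and (15) to obtain $\bar H$.
5. Cut each of the two index blocks into runs at the places where $d_{i+1}-d_i>p_0$. With respect to these runs, factor $\bar H=L\Sigma L^T$, with $L$ unit block lower triangular and $\Sigma$ block diagonal.
6. Compute a frame $Q$ and an ordered $D^+$ such that $\|Q^TQ-I\|\le e^{-p_0}$ and $Qe^{-2D^+}Q^T=e^{-D}\tilde\Sigma e^{-D}$ for some $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma\|\le e^{-p_0}$. Replace $\hat W$ by the rounded product $\hat WQ$, and $D$ by $D^+$.

**Set** $I_{\mathcal B}:=\{i\le n\mid d_i\le p_0\}$ and $I_{\mathcal N}:=\{i\le n\mid t/2-d_i\le p_0\}$. Let $X_{\mathcal B}$ have the rounded entries $e^{-d_i-d_j}X_{ij}/\xi$ for $i,j\in I_{\mathcal B}$. Let $S_{\mathcal N}$ have the rounded entries $e^{d_i+d_j-t}S_{ij}/\xi$ for $i,j\in I_{\mathcal N}$. All their other entries are zero.

**Return** $\tilde X:=\hat W_{\rm I}X_{\mathcal B}\hat W_{\rm I}^T$ and $\tilde S:=\hat W_{\rm I}^{-T}S_{\mathcal N}\hat W_{\rm I}^{-1}$.

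---

**Theorem 8.** *Let a normalized problem with real data satisfy Assumptions 1 and 2, and let $\chi$ satisfy (5) for one of its power models. Algorithm 1 needs $\chi^{O(1)}$ digits of $z$ and $\chi^{O(1)}$ bit operations. It returns rational matrices with*

$$\tilde X,\tilde S\succeq0,\qquad\tilde X\tilde S=0,\qquad\operatorname{rank}\tilde X=n_{\mathcal B},\qquad\operatorname{rank}\tilde S=n_{\mathcal N}.$$

*There is an MC solution $(X^*,y^*,S^*)$ with $\|\tilde X-X^*\|\le\epsilon$ and $\|\tilde S-S^*\|\le\epsilon$. The ranges of $\tilde X$ and $\tilde S$ are within $\epsilon$ of $\mathcal B$ and $\mathcal N$.*

*Proof.* There are at most $2p_0\log T+1\le h^2$ passes. We first prove by induction that after $j$ complete passes:

- the singular values of $\hat W$ are within $Kje^{-p_0}$ of $1$;
- there is a good state $(W,D,t)$ with $\|\hat W-W\|_2\le je^{h/8-p}$.

For $j=0$, the state $(I,0,1)$ is good by (2).

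*Step 1 finds a cutoff.* In this pass and all earlier ones, Lemma 5 shows that the levels are within $h/4$ of the true levels. Suppose that an entry causes a decrease of $p$. Its true level is then positive and exceeds the new $p$ by at least $3h/4$. Positive true levels increase with $t$, so this entry never causes another decrease. There are at most $4k^2\le K/4$ entries, and therefore $p\ge p_0/2$ throughout. Decreasing $p$ preserves the induction hypothesis.

*Step 2 satisfies (12).* Take $W'$ from Lemma 6, and let $w$ be its tableau at the updated $(D,t)$. Then $\|\hat W-W'\|_2\le e^{h/4-p}$. So $(W',D,t)$ is a state, and

$$\|\hat W^{-1}\cdot\hat z-W'^{-1}\cdot z\|\le e^{h/3-p}.$$

Thus an active entry of $\hat w-w$ of level $\ell$ has modulus at most

$$e^{h/3-p+\ell}+e^{-p_0}.\tag{17}$$

Here $\ell<p-h$ and $|\ell|\le e^{p_0/2}$. The active parts of $\hat w-w$ and $\partial(\hat w-w)$ therefore have norm at most $1/h$. By (11), their frozen parts have norms at most $K_1^{O(1)}/p$ and $K_1^{O(1)}$. This proves (12), so Lemma 7 applies.

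*Steps 5 and 6 restore a good state.* Put $W^+:=W'(e^{-D}Le^D)Q$. Since $\bar H$ is $K_1^{O(1)}$-balanced, $\|L\|\le K_1^{O(1)}$. Different runs of a block are separated by more than $p_0$, so

$$\|e^{-D}Le^D-I\|\le K_1^{O(1)}e^{-p_0}.$$

Together with Lemma 6, this shows that the new $\hat W$ is within $(j+1)e^{h/8-p}$ of $W^+$. The bound on its singular values follows from Step 6. In particular, $(W^+,D^+,t)$ is a state. It satisfies (16) with $\tilde H=L\tilde\Sigma L^T$, so it is good. This completes the induction.

*The output.* In the last pass $t/\rho\ge8p_0$. By Lemmas 4 and 5,

$$I_{\mathcal B}=\{i\mid\alpha_i=0\},\qquad I_{\mathcal N}=\{i\mid\alpha_i=1\}.$$

These sets are disjoint, so $\tilde X\tilde S=0$. By Lemmas 5 and 7, the output matrices are positive semidefinite of ranks $n_{\mathcal B}$ and $n_{\mathcal N}$. Their nonzero eigenvalues lie in $[e^{-h/8},e^{h/8}]$.

By Lemma 6, $\operatorname{fr}(w)=0$ and all active levels are at most $K_1^{O(1)}$. So (17) gives $\|\hat wu-wu\|\le e^{-2h}$. Consider

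$$x:=R(W'_{\rm I}e^{-D_{\rm I}},e^{-t})\,wu\in\mathcal L.$$

The operator $R(e^{-D_{\rm I}},e^{-t})$ multiplies a coordinate of weight $\lambda$ by $e^{-t\lambda}$, up to a factor $\exp(K_1^{O(1)})$. Positive weights are at least $1/\rho$. Hence $x$ is within $e^{-h}$ of $\xi(\tilde X,\tilde S,1,0)$.

With $a$ belonging to the state $(W',D,t)$, we also have

$$R(V)^{-1}x=R(B_t)\,e^{-t\Lambda}R(a_{\rm I})\,wu\in\mathcal K.$$

This vector is within $e^{-7p_0}$ of $\mathcal E_0$. By (4), there is $x^*\in\mathcal L\cap R(V)\mathcal E_0$ with $\|x^*-x\|\le e^{-h}$. Dividing $x^*$ by its third coordinate gives a vector $(X^*,S^*,1,0)\in\mathcal L$ with

$$\|X^*-\tilde X\|\le e^{-h/2},\qquad\|S^*-\tilde S\|\le e^{-h/2}.$$

Membership in $R(V)\mathcal E_0$ implies that $X^*S^*=0$ and that the ranks are at most $n_{\mathcal B}$ and $n_{\mathcal N}$. By Weyl's inequality, $X^*$ and $S^*$ have that many positive eigenvalues. So they are positive semidefinite and belong to an MC solution. The distances between the corresponding ranges are at most $e^{-h/2}e^{h/8}\le\epsilon$.

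*The cost.* The stored numbers $\hat W$, $D$, $t$ and $\hat w$ have $\chi^{O(1)}$ digits. Step 2 needs $e^\ell$ only for $\ell\le p_0$, and only to absolute accuracy $\exp(-\chi^{O(1)})$.

The convex set (13) has a polynomial time separation oracle, lies in a ball of radius $K_2$, and contains one of radius $1/K_2$. The ellipsoid method [6] therefore finds a rational point in it in polynomial time. Steps 4 and 5 are rational linear algebra.

Step 6 is carried out on each run separately, after subtracting the first $d_i$ of that run from its diagonal. The resulting symmetric matrix has eigenvalues between $\exp(-\chi^{O(1)})$ and $\chi^{O(1)}$. An eigenvalue decomposition with backward error $\exp(-\chi^{O(1)})$ suffices, and Jacobi's method provides it in polynomial time. □

**Corollary 9.** *Let a problem with rational data satisfy Assumptions 1 and 2. Suppose that we are given a rational $\mu_0>0$, a rational $X_0$ with $\frac12X(\mu_0)\preceq X_0\preceq2X(\mu_0)$, and valid condition numbers $\kappa,\omega$ of a power model on $(0,\mu_0]$. Then a triple $(\tilde X,\tilde y,\tilde S)$ with the properties in Theorem 8 and $\|\tilde y-y^*\|\le\epsilon$ can be computed in time polynomial in the input size, $\kappa$, $\log\omega$ and $\log(1/\epsilon)$.*

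*Proof.* Round the pivots of an $LDL^T$ factorization of $X_0$ to powers of $4$. This gives a rational $g$ with $gg^T$ within a factor $2$ of $X_0$. Compute a rational orthogonal basis $z$ of $R(g,\mu_0)^{-1}\mathcal L$ with column norms in $[1,2]$. The scaled problem is normalized and has the same condition numbers.

Apply Theorem 8, undo the scaling, and obtain $\tilde y$ as the least squares solution of $\mathcal A^Ty=C-\tilde S$. These operations amplify errors by a factor whose logarithm is polynomial in the input size. We reduce $\epsilon$ by that factor beforehand. □

*Remark 1.* Theorem 8 is also a stability result. Suppose that two normalized problems satisfy (5) with the same $\chi$, and that their tableaux differ by at most $e^{-p_0}$. One input $\hat z$ is then valid for both. So their optimal partitions have equal dimensions, and their subspaces $\mathcal B$ and $\mathcal N$ differ by at most $2\epsilon$.

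## 4. Concluding remarks and conclusion

### 4.1. An exponential separation

We perturb a variant of Sturm's chain example [19]. Let $n\ge5$, $\alpha_1:=0$, and $\alpha_i:=2^{i-n}$ for $i\ge2$. Consider

$$\min\big\{X_{nn}\ \big|\ X_{11}=1,\ \ X_{ii}-X_{1,i+1}+\langle F^i,X\rangle=0\ \ (2\le i<n),\ \ X\succeq0\big\}.\tag{18}$$

The symmetric matrices $F^i$ are arbitrary, subject to $\sum_i\|F^i\|\le1/(64n)$ and $F^i_{jl}=0$ whenever $\alpha_j+\alpha_l<2\alpha_i$.

**Proposition 10.** *Problem (18) has a power model on $(0,1]$ with $\omega=48n^2$ and $\kappa=\omega^2$. So for rational data the procedure of Corollary 9, started at $\mu_0=1$, runs in polynomial time. In contrast:*

1. *The threshold of Theorem 1 satisfies $\mu^r\le2^{-2^{n-2}}$.*
2. *Let $(X,y,S)$ be a rational interior solution with $\mu:=\langle X,S\rangle/n\le1$ and $\lambda_{\min}(XS)\ge\mu/2$. If $X$ is within $1/(8n\omega)$ of the primal optimal set, then its encoding together with $S$ has length $2^{\Omega(n)}$.*

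*Proof.* For $F^i=0$ the constraint matrices are orthogonal and have norm at least $1$. So all singular values of $\mathcal A$ are at least $1/2$ throughout the family.

Consider the symmetric matrix with $X_{11}=1$, with $X_{ii}=1/(4n)$ for $i\ge2$, with $X_{1j}=1/(4n)$ for $j\ge3$, and with zeros elsewhere. It is feasible for $F^i=0$, has norm at most $2$, and dominates $I/(8n)$. A correction of norm at most $1/(16n)$ gives a feasible $X^\circ\succeq I/(16n)$. The dual slack $S^\circ:=C+nA^1+\sum_{i\ge2}A^i$ dominates $I/4$, and $\langle X^\circ,S^\circ\rangle\le2n$. By (1), $X(1)$ is $48n^2$-balanced.

Take $V=I$. Scaling by $R(s^{\alpha/2},s)^{-1}$ multiplies the entries of each $F^i$ by nonnegative powers of $s$. So $Y(s)$ is the central solution at parameter $1$ of another member of the family. This proves properties 1 and 2 of Definition 1.

As $s\to0$, we obtain a member whose subspace $\mathcal L_\infty$ is invariant under $\Lambda$. As in the proof of Lemma 4, it meets each $\mathcal E_\lambda$ in the same dimension as $\mathcal L$ does. A unit vector of $\mathcal L$ has $\|y\|\le4$. Keeping $y$ and $\xi$ and correcting $X$, we move it into $\mathcal L_\infty$ by at most $8/(64n)<1/2$.

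The projection onto $\mathcal E_\lambda^\perp$ has the same rank on $\mathcal L$ and on $\mathcal L_\infty$. Its nonzero singular values equal $1$ on $\mathcal L_\infty$, so they are at least $1/2$ on $\mathcal L$. This proves (4).

It follows that $n_{\mathcal B}=n_{\mathcal N}=1$. The unique primal optimal solution is $X^*=\operatorname{Diag}(1,0,\dots,0)$, and

$$\|X(\mu)-X^*\|\ge X_{22}(\mu)\ge\mu^{2^{2-n}}/\omega\qquad(\mu\le1).\tag{19}$$

We have $\sigma\le1$, $m=n-1$, $\|\mathcal A\|^2\ge n-1$ and $\pi_d\ge2^{n-1}$. So the right side of (3) is at most $1/(2\omega)$, and (19) gives the first claim.

For the second claim, (1) gives $S\preceq2nS(\mu)$. Hence $X\succeq\frac\mu2S^{-1}\succeq X(\mu)/(4n)$. Now $X_{22}\le1/(8n\omega)$ and (19) force $0<\mu\le2^{-2^{n-2}}$. The rational number $\langle X,S\rangle$ therefore has $2^{\Omega(n)}$ digits. □

The second claim applies to every method that stores such an iterate explicitly, whatever its order of convergence. All the bounds persist under orthogonal changes of coordinates, and Algorithm 1 does not need the coordinates in which (18) is written.

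### 4.2. Conclusion and future studies

Given bounds on $\kappa$ and $\omega$, any central solution can be rounded to a complementary pair of the correct ranks near an MC solution. The bit complexity is polynomial in the input size, $\kappa$, $\log\omega$ and $\log(1/\epsilon)$. A large singularity degree alone is therefore no obstacle to rounding in polynomial time.

We have not optimized the degree of this polynomial, and the procedure of [14] is much cheaper when a solution below its threshold is at hand. Our bound may also give no gain when $\kappa$ is exponentially large. The main question left open is whether $\kappa$ can be replaced by $\log\kappa$.

## References

[1] S. Basu and A. Mohammad-Nezhad. On the central path of semidefinite optimization: Degree and worst-case convergence rate. arXiv:2105.06630, 2021.

[2] S. Basu and A. Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257, 2023.

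[3] J. X. da Cruz Neto, O. P. Ferreira, and R. D. C. Monteiro. Asymptotic behavior of the central path for a special class of degenerate SDP problems. *Math. Program.*, 103:487–514, 2005.

[4] E. de Klerk and F. Vallentin. On the Turing model complexity of interior point methods for semidefinite programming. *SIAM J. Optim.*, 26:1944–1961, 2016.

[5] D. Goldfarb and K. Scheinberg. Interior point trajectories in semidefinite programming. *SIAM J. Optim.*, 8:871–886, 1998.

[6] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.*, 12:1090–1099, 2002.

[8] T. Illés, J. Peng, C. Roos, and T. Terlaky. A strongly polynomial rounding procedure yielding a maximally complementary solution for $P_*(\kappa)$ linear complementarity problems. *SIAM J. Optim.*, 11:320–340, 2000.

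[9] B. Kågström and A. Ruhe. An algorithm for numerical computation of the Jordan normal form of a complex matrix. *ACM Trans. Math. Software*, 6:398–419, 1980.

[10] D. E. Knuth. Semi-optimal bases for linear dependencies. *Linear Multilinear Algebra*, 17:1–4, 1985.

[11] V. Kolmogorov, S. Naldi, and J. Zapata. Certifying solutions of degenerate semidefinite programs. arXiv:2405.13625, 2024.

[12] A. Mohammad-Nezhad, P. Sampourmahani, and T. Terlaky. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

[13] A. Mohammad-Nezhad and T. Terlaky. On the identification of the optimal partition for semidefinite optimization. ISE Technical Report 17T-008, Lehigh University, 2017.

[14] A. Mohammad-Nezhad and T. Terlaky. A rounding procedure for semidefinite optimization. ISE Technical Report 17T-009, Lehigh University, 2017.

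[15] M. Mohammadisiahroudi, B. Augustino, P. Sampourmahani, and T. Terlaky. Quantum computing inspired iterative refinement for semidefinite optimization. arXiv:2312.11253, 2023.

[16] G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.

[17] F. Permenter. A geodesic interior-point method for linear optimization over symmetric cones. arXiv:2008.08047, 2020.

[18] S. Sremac, H. J. Woerdeman, and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357, 2019.

[19] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

[20] B. Sz.-Nagy. On uniformly bounded linear transformations in Hilbert space. *Acta Sci. Math. (Szeged)*, 11:152–157, 1947.

[21] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74:79–120, 1996.

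[22] Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Math. Program.*, 57:325–335, 1992.
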